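# The Residual Error of Networked Harmonic Oscillators under Quantized Sampled Velocity Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic oscillators of frequency $\omega$ that exchange velocities sampled with period $\tau$ and rounded with step $\delta$ are known to synchronize up to an error $O(\delta)$. This note asks when the error is smaller. The network is a strongly connected digraph, the quantizer is fixed and does not saturate, and $\omega\tau$ is sufficiently small. If the synchronized orbit is drawn uniformly from an annulus with radii $A$ and $2A$, where $A$ exceeds a fixed multiple of $\delta$, the error at each late time is $O(\delta\omega\tau)$ in probability, uniformly in $A$. If, moreover, the oscillation period is a multiple of $\tau$, the worst-case ultimate error has exact order $\delta\omega\tau$ in probability. If instead $e^{\mathbf i\omega\tau}$ is transcendental and the amplitude is large enough, depending on $\tau$, every solution has root-mean-square error $O(\delta\omega\tau)$. Yet for almost every such orbit the worst-case ultimate error is at least $\delta$.

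## I. Introduction

Networks of harmonic oscillators are among the simplest systems that synchronize to a moving orbit. Ren [1] showed that exchanging exact velocities is enough for this.

Digital links deliver only rounded samples. With a static uniform quantizer, the usual conclusion is convergence to a neighborhood whose radius is proportional to the quantization step; see [2] for integrators and [3] for passive systems. Encoders with memory can remove this error [4]. Wang, Feng, Lou and Chen [5] coupled harmonic oscillators through quantized samples of their absolute velocities. For a fixed zooming parameter, their Theorem 1 gives an ultimate bound that is proportional to the step $\delta$ and does not vanish with the sampling period $\tau$.

More is known about oversampling in open loop. From $N$ quantized samples, a consistent decoder can reach an error of order $1/N$ [6], [7]. Under independent uniform noise its error is of order $\delta/N$ [8], [9]. Standard linear decoding of rounded samples instead has an error floor [10]. In closed loop, Michalska and Hayward [11] showed that for a single second-order plant it is sampling, rather than quantization, that prevents exact control.

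This suggests a question that seems not to have been asked. *In the protocol of [5], which has no decoder and no memory, can faster sampling replace finer quantization?* We give the following answer for a nonsaturating quantizer and small $\omega\tau$.

* For most synchronized orbits with amplitude above a fixed multiple of $\delta$, the error at a given late time is $O(\delta\omega\tau)$. With an integer number of samples per period, this is the exact order of the worst-case ultimate error for most such orbits (Theorem 1). In this sense, doubling the sampling rate is worth one bit.
* For all but countably many small $\tau$, and sufficiently large amplitudes, the root-mean-square error is $O(\delta\omega\tau)$. However, for almost every such orbit, arbitrarily small initial disagreements produce arbitrarily late bursts whose size approaches a full step or more (Theorem 2).
* On undirected graphs of bounded degree, this root-mean-square bound is independent of the network size and the spectral gap (Corollary 1). The white-noise model of quantization predicts the larger order $\delta\sqrt{\tau}$.

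The synchronized orbit acts as a dither common to all agents. Smoothing a nonlinearity by dither is classical [12]. Here the dither is a sampled sinusoid that may jump over arbitrarily many thresholds between samples, and its effect must be controlled on the scale $\delta\omega\tau$.

*Notations.* We write $\mathbf i=\sqrt{-1}$, and $\|\cdot\|$ is the Euclidean norm. The indicator vector of a set $S$ is $\mathbf 1_S$, and $\mathbf 1$ is the all-ones vector. For a matrix $L$, $|L|$ is its entrywise absolute value and $L^+$ its pseudoinverse. The positive constants $c,C$ may change from line to line.

## II. Preliminaries and Problem Statement

### A. Preliminaries

Let $\mathscr G$ be a strongly connected digraph on $n\ge2$ nodes, with weights $a_{ij}\ge0$ and Laplacian $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$. Let $\xi$ be the positive vector with $\xi^\top L=0$ and $\xi^\top\mathbf 1=1$. Put $\Xi=\operatorname{diag}(\xi)$ and $\mathcal H=\{w\in\mathbb C^n:\xi^\top w=0\}$. The first lemma is a standard dissipation property.

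**Lemma 1.** The form $x^\top\Xi Lx$ is positive definite on $\mathcal H\cap\mathbb R^n$. If $x\in\mathbb R^n$ and $m_i=f(x_i)$ with $f$ nondecreasing, then $x^\top\Xi Lm\ge0$.

*Proof.* Since $\xi^\top L=0$, we have $x^\top\Xi Lx=\frac12\sum_{i,j}\xi_ia_{ij}(x_i-x_j)^2$. This gives the first claim.

Up to a multiple of $\mathbf 1$, the vector $m$ is a nonnegative combination of vectors $\mathbf 1_S$ with $S=\{i:x_i\ge b\}$. The entries of $L\mathbf 1_S$ are nonnegative on $S$ and nonpositive elsewhere. Hence $x^\top\Xi L\mathbf 1_S=\sum_i\xi_i(x_i-b)(L\mathbf 1_S)_i\ge0$. ∎

The next lemma is a version of the asymptotic independence of rounding errors under rational independence; compare [13].

**Lemma 2.** Let $e^{\mathbf i\theta}$ be transcendental, let $p\ge1$, and let $\psi$ be uniform on an interval. As $A\to\infty$, the law of $(A\cos(\psi+k\theta))_{0\le k<p}$ modulo $1$ tends to the uniform law on $(\mathbb R/\mathbb Z)^p$.

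*Proof.* A nontrivial Fourier coefficient of this law is $\mathbb E\exp(2\pi\mathbf iA\,\Re(\beta e^{\mathbf i\psi}))$, where $\beta$ is a nonzero integer polynomial evaluated at $e^{\mathbf i\theta}$. Thus $\beta\neq0$, so $\Re(\beta e^{\mathbf i\psi})$ has a density. The Riemann–Lebesgue lemma applies. ∎

We also use equidistribution and ergodicity of irrational rotations, and two further classical facts.

* *Bernstein's inequality.* A sum of independent centered variables bounded by $1$, with total variance at most $v$, exceeds $y$ in modulus with probability at most $2\exp(-y^2/(2v+2y/3))$.
* *Best approximation* [14]. If $Q$ is the denominator of a convergent of an irrational $\alpha$, then $\operatorname{dist}(j\alpha,\mathbb Z)\ge1/(2Q)$ for $1\le j<Q$.

### B. Quantizer

The quantizer is
$$q(y)=\delta\lfloor y/\delta+1/2\rfloor .$$
In the notation of [5], $\delta=2\mu\Delta$ with a fixed zooming parameter $\mu$. A quantizer of finite range produces the same solutions as long as it does not saturate.

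### C. Model description

The network of [5] is
$$\dot r_i=v_i,\qquad \dot v_i=-\omega^2r_i-\sum_ja_{ij}\big(q(v_i(k\tau))-q(v_j(k\tau))\big),\qquad k\tau\le t<(k+1)\tau. \tag{1}$$
Put $\theta=\omega\tau$, $z_i=v_i+\mathbf i\omega r_i$ and $\zeta=\xi^\top z(0)$. Then $\xi^\top z(t)=e^{\mathbf i\omega t}\zeta$. So $\zeta$ labels the synchronized orbit, and $|\zeta|$ is its velocity amplitude. Define
$$w(t)=z(t)-e^{\mathbf i\omega t}\zeta\mathbf 1\in\mathcal H,\qquad D(t)=\max_{i,j}|z_i(t)-z_j(t)|.$$
These satisfy $\|w\|_\infty\le D\le2\|w\|_\infty$. For $R>0$, let
$$D_R(t,\zeta)=\sup\{D(t):\ \xi^\top z(0)=\zeta,\ D(0)\le R\},\qquad E_R(\zeta)=\limsup_{t\to\infty}D_R(t,\zeta).$$
We call $E_R(\zeta)$ the *worst-case ultimate error*. It is the infimum of the bounds that all these solutions obey after a common finite time, which is the type of bound given in [5, Theorem 1].

## III. Main Results

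In the lemmas and proofs below we rescale time and amplitude so that $\omega=\delta=1$. This replaces $L$ by $L/\omega$ and $\tau$ by $\theta$. Unless stated otherwise, constants depend only on this $L$. Set
$$\nu_k=\Re(e^{\mathbf ik\theta}\zeta),\qquad \lambda_k=\operatorname{dist}(\nu_k,\mathbb Z+\tfrac12),\qquad d_k(a)=q(\nu_k+a)-q(\nu_k).$$
The function $d_k$ is integer-valued and nondecreasing, with $d_k(0)=0$ and $|d_k(a)-a|<1$.

Let $w_k=w(k\theta)$, $x_k=\Re w_k$, $m_{k,i}=d_k(x_{k,i})$ and $h=2\sin(\theta/2)$. On the $k$th sampling interval, (1) gives
$$\frac{d}{dt}\big(e^{-\mathbf it}w\big)=-e^{-\mathbf it}Lm_k,\qquad w_{k+1}=e^{\mathbf i\theta}w_k-he^{\mathbf i\theta/2}Lm_k. \tag{2}$$

### A. Dissipation over a block of samples

Let $\eta\in(0,1/4]$ be a parameter, to be fixed in Lemma 5. Put $\kappa=\eta/10$ and $p=\lfloor1/(2\theta)\rfloor$, and assume $\theta\le\eta/20$.

A *block* is an integer interval $B=[k',k'')$ with $p\le|B|\le7/\theta$. Its *window* is $I=[k',k'+p)$. Let $\mathcal L$ consist of $p$ and the multiples of $\lfloor\kappa/\theta\rfloor$ in $[0,p]$, so that $|\mathcal L|\le1/\kappa+2$.

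The *levels* are the numbers $\pm(\theta/\kappa)(1+\kappa)^j$, $j=0,1,\dots$. A level $a$ is *regular* for $B$ if
$$\Big|\theta\sum_{k'\le k<k'+l}(d_k(a)-a)\Big|\le\kappa|a|\quad\text{for all }l\in\mathcal L, \tag{3}$$
$$\theta^2\sum_{k\in B}|d_k(a)|\le\kappa a^2. \tag{4}$$
Since $|d_k(a)-a|<1$, every level with $|a|\ge1/\kappa$ is regular. Let $\sigma$ be the least positive level such that all levels with $|a|\ge\sigma$ are regular, and put $s=s(B)=\sigma/\eta$. Then
$$\theta/\eta\le s(B)\le2/(\kappa\eta). \tag{5}$$
The number $s(B)$ is the scale above which the quantizer acts almost linearly on average. It depends on $\zeta$ but not on the error $w$.

**Lemma 3.** For every real $a$ and every subinterval $I'\subset I$,
$$\Big|\theta\sum_{k\in I'}(d_k(a)-a)\Big|\le\eta(|a|+s),\qquad \theta^2\sum_{k\in B}|d_k(a)|\le\eta(a^2+s^2).$$

*Proof.* Take $k'=0$ and $a\ge0$; negative $a$ is symmetric. The function $F(l,a)=\theta\sum_{k<l}d_k(a)$ is nondecreasing in both arguments.

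If $a\ge\sigma$, enclose $a$ between consecutive levels and $l$ between consecutive elements of $\mathcal L$. By (3),
$$(\theta l-2\kappa)a/(1+\kappa)\le F(l,a)\le(\theta l+2\kappa)(1+\kappa)a .$$
Thus $|F(l,a)-\theta la|\le3\kappa a$, and taking differences gives the first bound. By (4), the second sum is at most $\kappa(1+\kappa)^2a^2\le\eta a^2$.

If $a<\sigma$, both $\theta\sum_{I'}d_k(a)$ and $\theta|I'|a$ lie in $[0,\sigma]=[0,\eta s]$. The second sum is at most $\kappa\sigma^2\le\eta s^2$. ∎

Let $V(w)=w^*Pw$ with $P=\Xi$. For undirected graphs we also allow $P=L^+$.

**Lemma 4.** There are $\eta_0,c,C>0$ such that, for all $\eta\le\eta_0$, every solution and every block satisfy
$$V(w_{k'+p})-V(w_{k'})\le-c\max_{k'\theta\le t\le(k'+p)\theta}\|w(t)\|^2+Cn\,s(B)^2 .$$
For $P=L^+$, these constants depend only on an upper bound for $\max_iL_{ii}$.

*Proof.* No constant in this proof depends on $\eta$. Put $G=\Xi L$ if $P=\Xi$, and let $G$ be the identity if $P=L^+$. For real $x\in\mathcal H$ we have $x^\top PLm=x^\top Gm$ and $x^\top Gx\ge c\|x\|^2$. By (2),
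$$V(w_{k+1})-V(w_k)=-2\,\Re(he^{\mathbf i\theta/2}w_k)^\top Gm_k+h^2(Lm_k)^\top PLm_k .$$
Here $|he^{\mathbf i\theta/2}-\theta|\le\theta^2/2$. Also $m_{k,i}^2\le|m_{k,i}|+2x_{k,i}^2$, because $m_{k,i}$ is an integer within distance $1$ of $x_{k,i}$. Hence
$$V(w_{k+1})-V(w_k)\le-2\theta x_k^\top Gm_k+C\theta^2\big(\|w_k\|^2+\|m_k\|_1\big). \tag{6}$$

*Step 1: The error varies slowly.* Shift time so that $k'=0$, and put
$$X_i=\max_{k\in I}|x_{k,i}|,\qquad Y_i=X_i+s,\qquad Z=Y+|L|Y .$$
Then $\|Z\|\le C\|Y\|$. Since $|m_{k,i}|\le d_k(X_i)-d_k(-X_i)$, Lemma 3 gives
$$\theta\sum_{k\in I'}|m_{k,i}|\le2(\theta|I'|+\eta)Y_i . \tag{7}$$
By (2), $e^{-\mathbf it}w_i(t)$ therefore has variation at most $2Z_i$ on $[0,p\theta]$. It follows that $|\Re w_{0,i}|\le Z_i$ and $|\Re(e^{\mathbf i(p-1)\theta}w_{0,i})|\le3Z_i$. As $(p-1)\theta\in[1/4,1/2]$, we obtain
$$|w_i(t)|\le CZ_i\qquad(0\le t\le p\theta). \tag{8}$$
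By (2), (7) and (8), the sequence $(x_{k,i})_{k\in I}$ has variation at most $CZ_i$, and
$$|x_{k,i}-x_{j,i}|\le C(|k-j|\theta+\eta)Z_i\qquad(j,k\in I). \tag{9}$$

*Step 2: The linear part dissipates.* Let $S=\theta\sum_{k\in I}\|x_k\|^2$ and $\eta\le\ell\le1/4$. For each $i$, choose $\lceil\ell/\theta\rceil$ consecutive indices in $I$ that include a maximizer of $|x_{k,i}|$. On these indices, (9) gives $X_i\le|x_{k,i}|+C\ell Z_i$. Squaring, averaging over them and summing over $i$ yields
$$\|Y\|^2\le4S/\ell+C\ell^2\|Y\|^2+2ns^2 .$$
Fix $\ell$ with $C\ell^2\le1/2$, and require $\eta_0\le\ell$. Then
$$S\ge c\|Y\|^2-Cns^2. \tag{10}$$

*Step 3: The rounding part is small.* Split any initial segment of $I$ into at most $C/\sqrt\eta$ intervals $I'$ with $\theta|I'|\le\sqrt\eta$. Let $a^-$ and $a^+$ be the minimum and maximum of $x_{k,i}$ on $I'$. Since $d_k(a^-)\le m_{k,i}\le d_k(a^+)$, Lemma 3 gives
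$$\Big|\theta\sum_{k\in I'}(m_{k,i}-x_{k,i})\Big|\le\eta Y_i+\sqrt\eta\,(a^+-a^-).$$
The oscillations $a^+-a^-$ add up to at most $CZ_i$. So all partial sums of $\theta(m_{k,i}-x_{k,i})$ are at most $C\sqrt\eta Z_i$ in modulus. Summation by parts gives
$$\Big|\theta\sum_{k\in I}x_k^\top G(m_k-x_k)\Big|\le C\sqrt\eta\,Z^\top|G|Z\le C\sqrt\eta\,\|Y\|^2. \tag{11}$$

Now sum (6) over $I$. By (7) and (8), the last term contributes at most $C\theta(\|Y\|^2+\|Y\|_1)$. This is at most $C\eta\|Y\|^2$, since $\theta\le\eta$ and $Y_i\ge\theta/\eta$. With (10) and (11),
$$V(w_p)-V(w_0)\le-(c-C\sqrt\eta)\|Y\|^2+Cns^2 .$$
For small $\eta_0$, the claim follows from (8).

When $P=L^+$, the graph entered only through the operator norms of $|L|$ and $L^\top PL=L$. Both are at most $2\max_iL_{ii}$. ∎

**Lemma 5.** Let $P=\Xi$ and fix $\eta$ sufficiently small. There are $\rho\in(0,1)$ and $C$ such that, on every block,
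$$V(w_{k''})^{1/2}\le\rho\,V(w_{k'})^{1/2}+Cs(B),\qquad \max_{k'\theta\le t\le k''\theta}\|w(t)\|\le C\big(\|w_{k'}\|+s(B)\big).$$

*Proof.* Let $W=\max_{k'\le k\le k''}\|w_k\|$. Lemma 3 with $a=\pm W$ gives $\theta^2\sum_{k\in B}\|m_k\|_1\le2n\eta(W^2+s^2)$. Also $\theta^2\sum_{k\in B}\|w_k\|^2\le7\theta W^2$. By (6) and Lemma 1, $V$ increases by at most $C\eta(W^2+s^2)$ over any subinterval of $B$, with $C$ independent of $\eta$.

Thus $W^2\le C\|w_{k'}\|^2+C\eta(W^2+s^2)$. For small $\eta$ this gives $W\le C(\|w_{k'}\|+s)$. By (2) and $\theta\le s$, the bound extends between samples.

Apply Lemma 4 on the window and the bound on the increase of $V$ on the rest of $B$. This gives
$$V(w_{k''})\le V(w_{k'})-(c-C\eta)\|w_{k'}\|^2+Cs^2,$$
which proves the first claim for small $\eta$. ∎

From now on $\eta$ is fixed and $\theta_0=\eta/20$.

### B. Typical orbits and commensurate sampling

**Theorem 1.** Let $\mathscr G$ be strongly connected. There are $\theta_0,A_0,C>0$, depending only on $L/\omega$, with the following property. Let $\omega\tau\le\theta_0$, $A\ge A_0\delta$, $R\ge\delta$ and $K\ge1$, and let $\zeta$ be uniform on $\{A\le|\zeta|\le2A\}$.

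1. For every $t\ge C\omega^{-1}\log\big(R/(\delta\omega\tau)\big)$,
$$\mathbb P\{D_R(t,\zeta)>K\delta\omega\tau\}\le C/K .$$
2. If $\omega\tau=2\pi/N$ for an integer $N$, then
$$\mathbb P\{K^{-1}\delta\omega\tau\le E_R(\zeta)\le K\delta\omega\tau\}\ge1-C/K .$$

*Proof.* Divide the annulus into twelve equal sectors. It suffices to take $\zeta$ uniform on one of them,
$$\Sigma=\{A\le|\zeta|\le2A,\ |\arg\zeta-\varphi|\le\pi/12\},\qquad\varphi\in(-3\pi/2,\pi/2].$$
Use the blocks $B_j=[k_j,k_{j+1})$ with $k_j=\lceil(2\pi j+\pi/2-\varphi)/\theta\rceil$, $j\ge0$. Let
$$\Sigma'=\{A/2\le|\zeta|\le3A,\ |\arg\zeta-\varphi|\le\pi/6\}.$$
For $\zeta\in\Sigma'$ and $k_j\theta\le t\le(k_j+p)\theta$, the phase $t+\arg\zeta$ is within $\pi/3$ of $\pi/2$ modulo $2\pi$. So on each window, $\nu(t)=\Re(e^{\mathbf it}\zeta)$ satisfies
$$A/4\le-\dot\nu\le3A,\qquad|\ddot\nu|\le3A. \tag{12}$$
Each $\nu_k$ has a density bounded by $C/A$ and supported in $[-2A,2A]$. Taking $A_0\ge1$, its density modulo $1$ is bounded by $C$.

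*Step 1: A level of modulus $a$ is irregular with probability at most $C\theta/a$.* Fix one of the blocks. We may assume $a<1/\kappa$. Write $|d_k(\pm a)|=f(\nu_k)$, where $f$ is the sum of the indicators of the integer translates of a half-open interval of length $a$. The function $g=f-a$ has period $1$ and mean zero, and $\int_0^1|g|\le2a$. It has periodic first and second antiderivatives $g_1,g_2$ bounded by $2a$.

Since $\mathbb Ef(\nu_k)\le Ca$, Markov's inequality shows that (4) fails with probability at most $C\theta/a$.

For (3), let $I'$ be an initial segment of the window. By (12), $g(\nu(t))$ has variation at most $CA$ on the corresponding time interval. Its integral there is
$$\big[g_1(\nu)/\dot\nu\big]+\int g_1(\nu)\,\ddot\nu/\dot\nu^2\,dt=O(a/A).$$
Hence $|\theta\sum_{I'}g(\nu_k)|\le C(A\theta+a/A)$. For suitable $A_0$ and $C_1$, condition (3) thus always holds when $a\ge C_1A\theta$.

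Suppose now that $a<C_1A\theta$. By scaling and rotating a fixed bump function, choose a smooth $\chi$ supported in $\Sigma'$ with $0\le\chi\le A^{-2}$, $\chi=A^{-2}$ on $\Sigma$, and second derivatives bounded by $CA^{-4}$. For $k,k+j\in I'$, put
$$\Gamma_{k,j}=\int_{\mathbb C}g(\nu_k)g(\nu_{k+j})\,\chi\,d\zeta .$$

First consider $0\le j<1/(A\theta)$. By (12), the points $\nu_{k+j}$ lie in an interval of length $3$ and are at least $A\theta/4$ apart. Therefore
$$\sum_j|g(\nu_{k+j})|\le\sum_j\big(f(\nu_{k+j})+a\big)\le C\big(1+a/(A\theta)\big)\le C .$$
Since $\int|g(\nu_k)|\chi\,d\zeta\le Ca$, these $j$ contribute at most $Ca$ to $\sum_j|\Gamma_{k,j}|$.

Next consider $j\ge1/(A\theta)$. In the coordinates $e^{\mathbf ik\theta}\zeta=u+\mathbf iu'$ we have
$$\nu_k=u,\qquad \nu_{k+j}=u\cos j\theta-u'\sin j\theta,\qquad \sin j\theta\ge j\theta/2.$$
Integrating twice by parts in $u'$ gives $|\int g(\nu_{k+j})\chi\,du'|\le Ca\,(j\theta)^{-2}A^{-3}$. As $\int_{|u|\le3A}|g(u)|\,du\le CAa$,
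$$|\Gamma_{k,j}|\le Ca^2/(Aj\theta)^2 .$$
These $j$ contribute at most $Ca^2/(A\theta)\le Ca$.

Summing over $k$ gives $\mathbb E\big(\sum_{I'}g(\nu_k)\big)^2\le Ca/\theta$. Chebyshev's inequality and a union bound over $\mathcal L$ complete Step 1.

The levels form geometric progressions, so summing over them gives
$$\mathbb P\{s(B_j)>K\theta\}\le C/K\qquad(K>0,\ j\ge0). \tag{13}$$

*Step 2: Upper bounds.* By (2), $\|w_{k+1}\|\le(1+C\theta)\|w_k\|+C\theta$, so $\|w_{k_0}\|\le C(R+1)$. Iterating Lemma 5 gives, for every $R>0$ and $k_j\theta\le t\le k_{j+1}\theta$,
$$D_R(t,\zeta)\le C\rho^j(R+1)+C\sum_{l=0}^j\rho^{j-l}s(B_l). \tag{14}$$
For $R\ge1$ and $t\ge C\log(R/\theta)$, the first term is at most $\theta/2$. If then $D_R(t,\zeta)>K\theta$, some $l\le j$ satisfies $s(B_l)>cK\theta\rho^{-(j-l)/2}$. By (13), this has probability at most $C/K$. Part 1 follows.

If $\theta=2\pi/N$, the sequence $\nu_k$ has period $N$ and each block has length $N$. So all $s(B_l)$ are equal, and $E_R(\zeta)\le Cs(B_0)$. The upper bound in part 2 follows from (13).

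*Step 3: Lower bound.* Let $\theta=2\pi/N$ and $\lambda=\min_{0\le k<N}\lambda_k$. If $D(0)<\lambda$, induction gives $m_k=0$ for all $k$, so $D$ is constant. Hence $E_R(\zeta)\ge\lambda$. Finally,
$$\mathbb P\{\lambda<\theta/K\}\le CN\theta/K\le C/K. \qquad ∎$$

**Remark 1.** Inequality (14) is deterministic and holds for every $\zeta$. With (5) it gives $E_R(\zeta)\le C\delta$, the order found in [5]. It also shows that a quantizer range of $|\zeta|+C(R+\delta)$ avoids saturation.

**Remark 2.** Step 3 applies to any protocol that gives no input as long as all quantized readings agree. With commensurate sampling, (1) therefore has the best possible order in that class.

Exceptional orbits cannot be excluded. For $\theta=2\pi/N$, Dirichlet's simultaneous approximation theorem gives arbitrarily large $\zeta$ with every $\nu_k$ within $\delta/4$ of $\delta\mathbb Z$. For these orbits, $E_R(\zeta)\ge\delta/4$ when $R\ge\delta$.

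### C. Generic sampling periods

The number $e^{\mathbf i\omega\tau}$ is transcendental for all but countably many $\tau$. By the Hermite–Lindemann theorem, this includes every nonzero rational value of $\omega\tau$.

**Theorem 2.** Let $\mathscr G$ be strongly connected, let $\omega\tau\le\theta_0$, and let $e^{\mathbf i\omega\tau}$ be transcendental. There are $C$, depending only on $L/\omega$, and $A_1$, depending also on $\omega\tau$, such that the following hold.

1. Every solution with $|\zeta|\ge A_1\delta$ satisfies
$$\limsup_{T\to\infty}\frac1{nT}\int_0^T\|w(t)\|^2dt\le C(\delta\omega\tau)^2 .$$
2. For almost every $\zeta$ with $|\zeta|\ge A_1\delta$, and every $R>0$,
$$\delta\le E_R(\zeta)\le C\delta .$$

*Proof of part 1.* Write $\zeta=Ae^{\mathbf i\phi}$ and use the blocks $B_j=[jp,(j+1)p)$. Each equals its window. Then (4) follows from (3) with $l=p$, since $\theta|a|\le\kappa a^2$ at every level. By summing Lemma 4, it suffices to bound the long-run average of $s(B_j)^2$ by $C\theta^2$.

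The number $s(B_j)$ is a fixed bounded function of $(\nu_k)_{k\in B_j}$ modulo $1$. Only finitely many levels matter, so this function is locally constant off finitely many hyperplanes on which one coordinate is constant. Thus $s(B_j)^2=H_A(\phi+jp\theta)$ for a step function $H_A$ on the circle.

Since $\theta/\pi$ is irrational, the long-run average equals the mean of $H_A$, for every $\phi$. By Lemma 2, as $A\to\infty$ this mean tends to $\mathbb Es^2$ computed for independent $\nu_k$, each uniform modulo $1$.

In that model, the variables $d_k(a)-a$ are independent, centered and bounded by $1$, with variance at most $|a|$. By Bernstein's inequality, the level $a$ is irregular with probability at most $2|\mathcal L|\exp(-\kappa^2|a|/(2\theta))$. Hence
$$\mathbb Es^2\le C\theta^2+C\sum_{\text{levels }a}a^2e^{-c|a|/\theta}\le C\theta^2 .$$
This proves part 1 for all sufficiently large $A$.

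*Proof of part 2.* The upper bound is in Remark 1. For the lower bound we first find a finite pattern of samples that amplifies the error. We then show that this pattern can be the first to detect a small disagreement.

*Step 1: An amplifying pattern.* Let $y=L\mathbf 1_{\{1\}}\in\mathcal H$. Then $y_1>0$ and $y_i\le0$ for $i\ne1$. Put $\beta=y_1-\min_iy_i$. An error $w=\alpha y$, with $\alpha\in\mathbb C$, has $D=\beta|\alpha|$. While $\beta|\alpha|<1$, a suitable sample value $\nu$ produces either of two moves.

* *Wait.* Choose $\nu$ so that $\nu$ and all $\nu+y_i\Re\alpha$ lie in $(-\frac12,\frac12)$. Then $m=0$ and $\alpha\mapsto e^{\mathbf i\theta}\alpha$.
* *Kick*, available if $\Re\alpha>0$. Choose $\nu=\frac12-\frac12y_1\Re\alpha$. Then $m=\mathbf 1_{\{1\}}$ and $\alpha\mapsto e^{\mathbf i\theta}\alpha-he^{\mathbf i\theta/2}$.

Both moves persist under small changes of $\alpha$ and $\nu$.

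Start from $\alpha^*=-he^{\mathbf i\theta/2}$. Wait until $\arg\alpha\in(\frac\pi2-\frac\theta2,\frac\pi2)$, which happens because $\theta/\pi$ is irrational, and then kick. The kick raises $|\alpha|^2$ by
$$h^2-2h\,\Re(e^{\mathbf i\theta/2}\alpha)\ge h^2 .$$
Repeat until $\beta|\alpha|\ge1$.

This yields $T\ge1$, values $\nu_1^*,\dots,\nu_{T-1}^*$ and $\varepsilon>0$ with the following property. Suppose that $w_{k+1}=\alpha y$ with $|\alpha-\alpha^*|<\varepsilon$, and that $\nu_{k+j}$ is within $4\varepsilon$ of $\nu_j^*$ modulo $1$ for $1\le j<T$. Then the same moves occur. Since they are isometries,
$$D((k+T)\theta)\ge1-\beta|\alpha-\alpha^*|. \tag{15}$$

*Step 2: The pattern follows some threshold crossing.* By Lemma 2, for every large $A$ there is $\psi_0\in[\pi/3,2\pi/3]$ such that, modulo $1$, $A\cos\psi_0$ is within $\varepsilon$ of $\frac12$ and each $A\cos(\psi_0+j\theta)$ is at distance less than $\varepsilon$ from $\nu_j^*$. Moving $\psi_0$ by at most $2\varepsilon/A$, we obtain $b\in\mathbb Z+\frac12$ and $\psi=\arccos(b/A)\in(0,\pi)$ with
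$$\operatorname{dist}\big(A\cos(\psi+j\theta)-\nu_j^*,\mathbb Z\big)<3\varepsilon\qquad(1\le j<T). \tag{16}$$
For fixed $b$, this condition is open in $A$. So the large amplitudes outside $\mathbb Z+\frac12$ are covered by countably many compact intervals $J$, disjoint from $\mathbb Z+\frac12$, on each of which one $b$ works. Fix such a $J$.

*Step 3: Earlier samples avoid the thresholds.* Call $\psi'$ a *crossing phase* if $A\cos\psi'\in\mathbb Z+\frac12$. The set of crossing phases is $\pi$-periodic. Those in $(0,\pi)$ are finitely many distinct smooth functions of $A\in J$, with $d\psi'/dA=\cot\psi'/A$. So for $\psi'\ne\psi$ among them, the derivative of $\psi'-\psi$ does not vanish on $J$.

Let $Q$ be the denominator of a convergent of $\theta/\pi$, and let $\gamma\in(0,1]$. Consider the condition
$$\psi-j\theta\ \text{ is at distance at least }\gamma/Q\text{ from every crossing phase, for }1\le j<Q. \tag{17}$$
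For the phases in $\psi+\pi\mathbb Z$ it holds by best approximation. For each other phase and each $j$, it fails on a subset of $J$ of measure $O(\gamma/Q)$. Hence (17) fails on a set of measure at most $C_J\gamma$.

By Fatou's lemma, the set of $A\in J$ for which (17) fails for all large $Q$ also has measure at most $C_J\gamma$. Let $\gamma\to0$. For almost every $A\in J$ there is then a $\gamma>0$ such that (17) holds for infinitely many $Q$. Fix such $A$ and $\gamma$.

Let $\Omega$ be the set of phases $\phi$ for which, along some sequence $k\to\infty$, $\phi+k\theta$ tends to $\psi$ strictly from the right modulo $2\pi$ and
$$2\beta\lambda_k<y_1\min_{0\le j<k}\lambda_j. \tag{18}$$
We claim that $\Omega$ has full measure. For $Q\ge2$ satisfying (17), and $0<\gamma'\le\gamma/2$, consider the arcs
$$(\psi-k\theta,\ \psi-k\theta+\gamma'/Q),\qquad Q/2\le k<Q .$$
They are disjoint and have total length at least $\gamma'/3$.

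If $\phi$ lies in the $k$th arc, then $\lambda_k\le A\gamma'/Q$. By (17), all earlier sample phases are at least $\gamma/(2Q)$ away from the crossing phases. All crossings are transversal because $A\notin\mathbb Z+\frac12$. So $\lambda_j\ge c_A\gamma/Q$ for $j<k$, with $c_A>0$.

Thus (18) holds if $\gamma'$ is small enough, independently of $Q$. The phases that lie in these arcs for infinitely many $Q$ belong to $\Omega$, and they have measure at least $\gamma'/3$. Moreover $\Omega+\theta\subset\Omega$, since discarding the first sample can only increase the minimum in (18). Ergodicity of the rotation proves the claim.

*Step 4: The burst.* Let $\phi\in\Omega$, and take $k$ large along the corresponding sequence. Put $\alpha=2\lambda_k/y_1$ and $w_0=e^{-\mathbf ik\theta}\alpha y$. Then $D(0)=\beta\alpha\to0$ along the sequence, so eventually $D(0)\le R$.

By (18), $m_j=0$ for $j<k$, and hence $w_k=\alpha y$. At sample $k$ we have $\nu_k=b-\lambda_k$. The first velocity is $b+\lambda_k$, and all others lie in $(b-1,b)$. So a kick occurs, and $w_{k+1}=(\alpha^*+e^{\mathbf i\theta}\alpha)y$.

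By (16), the next samples follow the amplifying pattern. Then (15) gives
$$D_R((k+T)\theta,\zeta)\ge1-\beta\alpha .$$
Letting $k\to\infty$ yields $E_R(\zeta)\ge1$. Fubini's theorem completes the proof. ∎

**Remark 3.** The initial disagreement in Step 4 depends on the time of the burst. We do not claim that a single solution bursts infinitely often. The proof also gives no estimate of $A_1$, which may be very large.

For undirected networks, the mean-square bound does not deteriorate with size.

**Corollary 1.** Let $\mathscr G$ be undirected and connected, with $\max_iL_{ii}\le\bar d\,\omega$. Then part 1 of Theorem 2 holds with $\theta_0$ and $C$ depending only on $\bar d$, and $A_1$ depending only on $\bar d$ and $\omega\tau$.

*Proof.* That proof uses the dynamics only through Lemma 4. Apply it with $P=L^+$ and $\eta=\eta_0$. The initial value $V(w_0)$ disappears in the time average. ∎

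## IV. Examples

Both examples are analytical, and $\omega=1$.

First, fix a strongly connected graph, let $\zeta$ be uniform on $1\le|\zeta|\le2$, and take $R=1$. For a large integer $N$, compare
$$\tau=\frac{2\pi}{N},\qquad\tau'=\frac{710}{113N}.$$
Their relative difference is below $10^{-7}$. Let $\delta$ be sufficiently small, depending on $N$. With period $\tau$, Theorem 1 gives $E_1(\zeta)\le C\delta/N$ with probability at least $0.99$, where $C$ depends only on the graph. With the rational period $\tau'$, Theorem 2 gives $E_1(\zeta)\ge\delta$ almost surely.

Second, take the undirected ring with unit weights. Suppose that the rounding errors are replaced by independent noise of variance $\delta^2/12$. As $\tau\to0$, each nonzero Laplacian eigenvalue $\ell$ then contributes $\ell\tau\delta^2/12$ to the stationary mean of $\|w\|^2$, to leading order. The predicted mean-square error per oscillator is thus $\delta^2\tau/6$. For small rational $\tau$ and sufficiently large $|\zeta|/\delta$, Corollary 1 bounds the true value by $C\delta^2\tau^2$, with the same $C$ for all ring sizes.

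## V. Conclusion

With a fixed nonsaturating quantizer and fast sampling, the typical error of the protocol of [5] is at most of order $\delta\omega\tau$, once the amplitude exceeds a fixed number of steps. With an integer number of samples per period, this is the exact order of the worst-case ultimate error for most orbits. When $e^{\mathbf i\omega\tau}$ is transcendental and the amplitude is sufficiently large, the root-mean-square error remains $O(\delta\omega\tau)$, but the worst-case ultimate error is of order $\delta$ for almost every orbit.

It remains open how large the amplitude must be for bursts to appear, and whether a typical single solution bursts infinitely often.
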